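# A Short Proof of the Equilibrium Characterization for Homogeneous Multidefender Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When several defenders face one attacker, each can benefit from diverting the attack to someone else. Lou, Smith, and Vorobeychik (2015) characterized the exact and the best approximate equilibria of such games when targets are homogeneous and independent and the attacker breaks ties uniformly. Their analysis treats the two kinds of equilibria separately, and divides strategy profiles into three classes. We obtain the characterization for their most general independent-target model from one inequality that holds at every profile. The inequality compares each defender's best response with the spending of the next defender in a cyclic order. We assume that there are at least two defenders and that an attack on an unprotected target does harm; the original statement fails without these assumptions. The proof also settles a parameter range in which the original formula gives a probability above 1. It shows that the best approximate equilibrium is unique whenever protection reduces the harm of an attack, and it yields the price of anarchy for non-positive utilities.

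## 1. Introduction

In a Stackelberg security game, protection is allocated at random among potential targets, and an attacker chooses where to strike after learning the allocation probabilities. Responsibility for the targets is often divided among organizations, each with its own costs. Protection then has a side effect: making one target less attractive sends the attacker to another.

Lou, Smith, and Vorobeychik (2015) quantified this effect for $n$ defenders who each own $k$ identical, independent targets. Their main theoretical result (their Theorems 7 and 8) concerns what they call the *General model*. It determines when a Nash equilibrium among the defenders exists and, when none does, which profile leaves the smallest incentive to deviate. Their equilibrium results for two simpler models are special cases, and their price of anarchy (PoA) formulas rest on it.

We revisit this result, for at least two defenders and harmful attacks, and contribute the following:

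1. a short, self-contained proof that treats exact and approximate equilibria together, with no reduction to symmetric profiles; and
2. a corrected statement for the parameters at which the original coverage formula exceeds 1, or at which the best approximate equilibrium is not unique.

The idea is to seat the defenders in a circle. A defender avoids the attack if she spends slightly more than her successor and spreads that amount evenly over her targets. When the gains from these $n$ deviations are added, the expenditures cancel and only the damage from the attack remains. Hence some defender can gain arbitrarily close to a $1/n$ share of that damage, or more. If a successor is too costly or impossible to outspend, the defender protects nothing or everything instead. The resulting bound is tight, and its equality case identifies the equilibrium.

Section 2 discusses earlier work, and Section 3 defines the models and solution concepts. Section 4 contains the proof and its consequences for welfare. The Appendix shows that each qualification in our statement is necessary.

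## 2. Related Work

The model and its characterization are due to Lou et al. (2015); see also the conference paper by Lou and Vorobeychik (2015). We use the theorem numbers of the former, and we know of no proof other than these authors'. For exact equilibria, Lou et al. reduce to profiles with one common coverage probability and then test deviations. For approximate equilibria, they first compute and minimize the gain from deviation over such profiles. They then consider profiles that vary between defenders, in two subcases, and finally profiles that vary within one defender's targets.

The last two steps need more argument than is given there. A defender who is alone at the lowest coverage does not escape the attack by raising it slightly. Also, a defender's gain from leveling her coverage can be arbitrarily small, so this gain does not by itself exclude an approximate equilibrium. Our proof uses neither step. It does keep the two basic deviations of Lou et al., which are to drop all protection and to slightly exceed a rival.

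Later work on multiple defenders has mostly studied different models. Gan, Elkind, and Wooldridge (2018) consider heterogeneous defenders who are pessimistic about tie-breaking. Mutzari, Aumann, and Kraus (2022) introduce a noisy attacker, and Song, Ling, and Fang (2023) add scheduling constraints.

Our tools are familiar from other settings. The sum of the players' gains from unilateral deviations goes back to Nikaidô and Isoda (1955), and summing well-chosen deviations is the basis of smoothness arguments (Roughgarden, Syrgkanis, & Tardos, 2017). The game also resembles an all-pay auction with a bid cap (Che & Gale, 1998), where outbidding a rival, bidding zero, and bidding the cap are standard deviations. What we add is the cyclic comparison of expenditures, and the observation that it is tight in this game. No result from these papers is used in the proofs.

## 3. Multidefender Models

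### 3.1 The General Model

There are $n$ defenders, each with $k\ge1$ targets. A strategy of defender $i$ is a vector of coverage probabilities $(q_{i1},\dots,q_{ik})\in[0,1]^k$, for which she pays
$$s_i=c\sum_{j=1}^k q_{ij},\qquad c>0.$$
The attacker observes the profile $q$ and chooses uniformly among the targets with the least coverage, $m=\min_{i,j}q_{ij}$. A target is worth $\Omega$ to its owner if it is not attacked, $U^c$ if it is attacked while covered, and $U^u$ if it is attacked while uncovered, where $\Omega\ge U^c\ge U^u$. The utility $u_i$ is the expected total worth of defender $i$'s targets, minus $s_i$.

We write
$$a=\Omega-U^c,\qquad b=U^c-U^u,\qquad D=a+b,\qquad C=kc.$$
Thus full protection costs a defender $C$, and an attack on a target with coverage $t$ does expected damage
$$L(t)=D-bt.$$
Let $p_i$ be the probability that the attacked target belongs to $i$, so that $\sum_i p_i=1$. We work with the *loss*
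$$\ell_i=k\Omega-u_i=s_i+p_iL(m).$$

### 3.2 The Multi-Target and Baseline Models

The *Multi-Target model* is the case $\Omega=U^c=0$ and $U^u=-v<0$. The *Baseline model* is the Multi-Target model with $k=1$.

### 3.3 Solution Concepts

Given a profile $q$, let $B_i$ be the infimum of defender $i$'s loss over her own strategies, with the others held fixed. Put
$$\epsilon(q)=\max_i\,(\ell_i-B_i).$$
The profile is an *$\epsilon$-equilibrium* if $\epsilon(q)\le\epsilon$, and a *Nash equilibrium* if $\epsilon(q)=0$. It is an *optimal $\epsilon$-equilibrium* if it minimizes $\epsilon(q)$.

Social welfare is $\sum_i u_i$. We denote its maximum over all profiles by $SW_O$, and its minimum over optimal $\epsilon$-equilibria by $SW_E$. When both are negative, the ($\epsilon$-)price of anarchy is $SW_E/SW_O$.

## 4. Equilibrium Analysis

### 4.1 The General Model

We begin with exact and approximate equilibria. Part 1 below is Theorem 7 of Lou et al. (2015). Part 2 is their Theorem 8, on the whole range in which its formula is a probability. Part 3 covers the remaining range.

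**Theorem 1.** *In the General model, suppose that $n\ge2$ and $\Omega>U^u$.*

1. *A Nash equilibrium exists if and only if*
$$U^c-U^u\ge kc-\frac{(n-1)(\Omega-U^c)}{n}.$$
*It is then unique, and covers every target with probability 1.*

2. *If $\Omega-U^u\le kc$, then covering every target with probability $\frac{\Omega-U^u}{kc}$ is an optimal $\epsilon$-equilibrium, with*
$$\epsilon=\frac{(\Omega-U^u)(kc-U^c+U^u)}{cnk}.$$
*If also $U^c>U^u$, it is the only one.*

3. *If $\Omega-U^u>kc$, then covering every target with probability 1 is the only optimal $\epsilon$-equilibrium, with*
$$\epsilon=\max\Big\{0,\ kc+\frac{\Omega-U^c}{n}-(\Omega-U^u)\Big\}.$$

*Proof.* Write $y^+=\max\{y,0\}$, and set
$$x=\min\{1,D/C\},\qquad V=\min\{D,\,C+a/n\},\qquad h=V-Cx\ge0,\qquad \epsilon^*=\frac{L(x)}{n}-h.$$
If $D\le C$, then $h=0$ and $\epsilon^*=D(C-b)/(Cn)$. If $D>C$, then $x=1$, $h=\min\{D-C,a/n\}$, and $\epsilon^*=(C+a/n-D)^+$. So $x$ and $\epsilon^*$ are the values stated in parts 2 and 3.

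*Lower bound.* Fix any profile $q$, and read indices modulo $n$. Defender $i$ loses at most $D$ by covering nothing. She loses at most $C+a/n$ by covering everything, since she can then be attacked only if all $nk$ targets tie. Hence $B_i\le V=Cx+h$.

If $s_{i+1}<Cx$, she can instead cover each of her targets with probability slightly above $s_{i+1}/C<1$. This exceeds the average coverage of defender $i+1$, so $i$ is not attacked, and $B_i\le s_{i+1}$. In either case,
$$B_i\le\min\{s_{i+1},Cx\}+h.\tag{1}$$
Summing around the circle and using $\sum_i\ell_i=\sum_i s_i+L(m)$, we obtain
$$
\begin{aligned}
n\,\epsilon(q)\ \ge\ \sum_i(\ell_i-B_i)\ &\ge\ L(m)-nh+\sum_i(s_i-Cx)^+\\
&=\ n\epsilon^*+b(x-m)+\sum_i(s_i-Cx)^+.
\end{aligned}\tag{2}
$$
If $m\le x$, the last two terms are nonnegative. If $m>x$, then $x<1$, so $b\le D<C$, and their total is positive because $s_1-Cx\ge C(m-x)>b(m-x)$. Therefore $\epsilon(q)\ge\epsilon^*$. Equality requires that (1) be tight for every $i$, and that
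$$b(x-m)=0\qquad\text{and}\qquad s_i\le Cx\ \text{ for all } i.\tag{3}$$

*Attainment.* When all targets have coverage $x$, each defender loses $Cx+L(x)/n=V+\epsilon^*$. It suffices to show that none of her strategies loses less than $V$. Consider one whose least entry is $t$. If $t<x$, she is certainly attacked and loses at least
$$Ct+L(t)=(1-t)D+t(C+a)\ge V.$$
If $t\ge x$, then either $x=D/C$ and she pays at least $D\ge V$, or $x=1$ and she loses $C+a/n\ge V$.

*Uniqueness.* Let $\epsilon(q)=\epsilon^*$. If $b>0$, then (3) says that every coverage is at least $x$, while each defender's average is at most $x$. Hence every coverage equals $x$. If $b=0$ and $D>C$, then $x=1$ and $h>0$. In this case (1) is strict whenever $s_{i+1}<C$, so every coverage equals 1. This proves parts 2 and 3.

Finally, a Nash equilibrium exists exactly when $\epsilon^*=0$. This is equivalent to $D\ge C+a/n$, which is the condition in part 1. The equivalence is immediate for $D>C$, and for $D\le C$ both conditions say that $b=C$. Uniqueness and full coverage follow from part 3 in the first case, and from part 2 in the second. ∎

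The equality conditions (3) also give the worst equilibrium welfare, even when the optimal $\epsilon$-equilibrium is not unique.

**Theorem 2.** *In the General model with $n\ge2$ and $\Omega>U^u$, let $x=\min\{1,D/C\}$. Then*
$$SW_O=nk\Omega-\min\{D,\,nC+a\},\qquad SW_E=nk\Omega-D-(nC-b)x.$$
*If also $\Omega\le0$, the ($\epsilon$-)price of anarchy is*
$$1+\frac{x\,(nC-b)^+}{D-nk\Omega}.$$

*Proof.* Welfare is $nk\Omega$ minus the total loss $\sum_i s_i+L(m)$. The total loss is at least $nCm+L(m)$, with equality when every coverage is $m$. This affine function of $m$ is smallest at $m=0$ or $m=1$, which gives $SW_O$.

By (3), the total loss in an optimal $\epsilon$-equilibrium is at most $nCx+L(x)$. Uniform coverage $x$ attains this value, which gives $SW_E$.

If $\Omega\le0$, both welfare values are negative. When $b\ge nC$, we have $x=1$ and they coincide. When $b<nC$, we have $SW_O=nk\Omega-D$, and dividing gives the formula. ∎

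The value of $SW_O$ is that of Theorem 9 of Lou et al., once the term $(n-1)\Omega$ printed there is read as $(nk-1)\Omega$, as in their PoA formulas. We also recover the contrast they emphasize. For $\Omega=0$, the PoA grows linearly as $n\to\infty$ with the other parameters fixed. For $\Omega<0$, it is at most $1+\min\{c,D/k\}/|\Omega|$, and it tends to this value as $n\to\infty$.

### 4.2 The Multi-Target and Baseline Models

Here $a=0$ and $b=D=v>0$, so for $n\ge2$ both theorems apply, including uniqueness. The optimal welfare is $-\min\{v,nkc\}$.

If $v\ge kc$, full coverage is the only Nash equilibrium, and the PoA is $\max\{1,nkc/v\}$. If $v<kc$, there is no Nash equilibrium. The only optimal $\epsilon$-equilibrium then covers each target with probability $v/(kc)$, and
$$\epsilon=\frac{v(kc-v)}{cnk},\qquad \epsilon\text{-PoA}=n+1-\frac{v}{kc}.$$
These statements contain Theorems 4–6 of Lou et al., and setting $k=1$ gives their Theorems 1–3.

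## 5. Conclusion

For homogeneous, independent targets, at least two defenders, and harmful attacks, the equilibrium analysis reduces to inequality (2) and a check of one profile. The inequality gives the smallest possible incentive to deviate, and so decides whether a Nash equilibrium exists. Its equality case gives the uniqueness statements and the worst equilibrium welfare. The cancellation relies on defenders having equal costs and on an attack harming only the target's owner, so we make no claim about the interdependent games that Lou et al. study computationally.

## Appendix

Theorem 1 carries four qualifications that are absent from the statements of Theorems 7 and 8 of Lou et al. (2015). Those statements fail without them.

1. *At least two defenders.* A single defender always has an optimal strategy, namely zero or full coverage, by the first paragraph of the proof of Theorem 2. The criterion in part 1 would deny this whenever $U^c-U^u<kc$.

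2. *Harmful attacks.* If $\Omega=U^c=U^u$, zero coverage is a Nash equilibrium, although the criterion reads $0\ge kc$.

3. *The range of part 2.* Take $n=2$, $k=c=1$, $\Omega=0$, $U^c=-1$, and $U^u=-5/4$. There is no Nash equilibrium, and the original formula prescribes coverage $5/4$. By part 3, the correct answer is coverage 1, with $\epsilon=1/4$.

4. *Uniqueness in part 2.* If $U^c=U^u$ and $0<D\le C$, then $\epsilon^*=D/n$. At zero coverage each defender loses $D/n$, and losses are never negative. Zero coverage is therefore a second optimal $\epsilon$-equilibrium, alongside coverage $D/C$.
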